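\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{defit}{Definition}

\def\w{\mathbf{w}} \def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\g{\mathbf{g}} \def\h{\mathbf{h}} \def\s{\mathbf{s}}
\def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\ba{\mathbf{a}} \def\bc{\mathbf{c}}
\def\E{\mathbb{E}} \def\F{\mathcal{F}} \def\Ot{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\DReg}{D-Regret}
\DeclareMathOperator{\Gap}{Gap}

\title{When Strongly Adaptive Methods Play Each Other:\\
A Regret Guarantee That Forces Convergence to Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

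\begin{abstract}
Strongly adaptive algorithms have small dynamic regret when the losses vary slowly. In a game, slow variation cannot be assumed, because the variation is produced by the other learners. The dynamic regret is then the cumulative Nash gap of the profiles actually played. We show that the variation assumption can be replaced by a guarantee that each learner can enforce alone. Call an algorithm \emph{diffusive} if its linearized regret plus a multiscale movement cost is $\Ot(\sqrt\tau)$ on every interval of length $\tau$. We construct such an algorithm from one stochastic subgradient per round. We then prove that \emph{any} collection of diffusive learners has dynamic regret $\Ot(\tau^{3/4})$ on every interval, in every Lipschitz convex game that satisfies a weighted Minty condition. The game need not be smooth or monotone, and the players need not run the same algorithm. For differentiable two-player games, we show that the Minty condition exactly characterizes when convergence is forced. In zero-sum games that drift with unknown functional variation $V_T$, the bound becomes $\Ot(T^{3/4}+T^{5/6}V_T^{1/6})$, which is optimal among strongly adaptive methods. The minimax rate over all methods is $\widetilde\Theta(T^{3/5}+T^{5/7}V_T^{2/7})$, so in games strong adaptivity has a polynomial price.
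\end{abstract}

\section{Introduction}
In online convex optimization, a learner repeatedly picks a point $\w_t$ from a convex set $\Omega$ and is charged $f_t(\w_t)$, where the convex function $f_t$ is not known in advance. Over an interval $I\subseteq[T]$, the learner can be compared with one fixed point or with the best point of each round:
\[
\Reg(I)=\sum_{t\in I}f_t(\w_t)-\min_{\bu\in\Omega}\sum_{t\in I}f_t(\bu),\qquad
\DReg(I)=\sum_{t\in I}\Big(f_t(\w_t)-\min_{\bu\in\Omega}f_t(\bu)\Big).
\]
An algorithm is \emph{strongly adaptive} if $\Reg(I)=\Ot(\sqrt{|I|})$ for all $I$, where $\Ot$ hides powers of $\log T$ \citep{DGS}. \citet{ZYJZ} proved that every such algorithm has \emph{dynamic regret} $\DReg([T])=\Ot(\sqrt T+T^{2/3}V_T^{1/3})$, where $V_T=\sum_t\|f_t-f_{t-1}\|_\infty$ is the functional variation. Their conversion uses nothing about the algorithm except its guarantee, and it requires no knowledge of $V_T$.

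A bound on $V_T$ treats change as external. Often, however, an environment changes because it contains other learners. In a game with losses $\ell^1,\dots,\ell^N$, player $i$ faces $f_t=\ell^i(\cdot,\w_t^{-i})$, where $\w_t^{-i}$ collects the decisions of the others. Then
\begin{equation}\label{eq:gap}
\sum_{i=1}^N\DReg^i(I)=\sum_{t\in I}\Gap(\w_t),\qquad
\Gap(\w)=\sum_{i=1}^N\Big(\ell^i(\w)-\min_{\bu^i}\ell^i(\bu^i,\w^{-i})\Big).
\end{equation}
So sublinear dynamic regret means that the profiles actually played are approximate Nash equilibria in most rounds. This is much stronger than convergence of the average profile, and standard no-regret dynamics fail it even in zero-sum games \citep{MPP}. The conversion does not help directly, since $V_T$ is now the movement of opponents who are themselves adapting.

This paper asks whether some regret guarantee, achievable by one learner against an arbitrary adversary, forces convergence whenever all players have it. We find such a guarantee. Our contributions are as follows.
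\begin{itemize}
\item We introduce \emph{diffusive} algorithms, which remain strongly adaptive after paying for their displacement at every time lag. We construct one that needs only stochastic subgradients with a bounded second moment (Theorem~\ref{thm:alg}).
\item We give an adaptive-to-dynamic conversion in which the opponents' movement is replaced by their regret (Theorem~\ref{thm:conv}). It yields dynamic regret $\Ot(|I|^{3/4})$ on every interval in games with a weighted Minty condition. These include nonsmooth convex-concave games, monotone games and harmonic games (Corollary~\ref{cor:fixed}).
\item For differentiable two-player games we obtain a dichotomy. If the Minty condition holds, all diffusive learners have dynamic regret $\Ot(T^{3/4})$. Otherwise, some have linear dynamic regret (Theorem~\ref{thm:dich}).
\item For drifting zero-sum games we determine the optimal dynamic regret up to logarithmic factors, both among strongly adaptive methods and among all methods (Corollary~\ref{cor:drift}, Theorem~\ref{thm:lower} and Table~\ref{tab}).
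\end{itemize}
The upper bounds are dimension-free and hold in expectation. They control the average of the gaps over every window of time, but not the gap in one prescribed round.

\begin{table}[t]
\centering
\caption{Optimal dynamic regret with noisy gradients, up to logarithmic factors. The first row is from \citet{BGZ} and \citet{ZYJZ}.}\label{tab}
\medskip
\begin{tabular}{lll}
 & Strongly adaptive methods & All methods ($V_T$ known)\\\hline
One learner & $T^{1/2}+T^{2/3}V_T^{1/3}$ & $T^{1/2}+T^{2/3}V_T^{1/3}$\\
Zero-sum games (this paper) & $T^{3/4}+T^{5/6}V_T^{1/6}$ & $T^{3/5}+T^{5/7}V_T^{2/7}$
\end{tabular}
\end{table}

\section{Related Work}
We review the three lines of work that this paper connects.

\subsection{Adaptive and Dynamic Regret}
Adaptive regret is due to \citet{HS}, and strongly adaptive algorithms for convex losses were given by \citet{DGS} and \citet{JOWW}. \citet{BGZ} found the minimax dynamic regret under functional variation with noisy gradients, and \citet{ZYJZ} showed that strong adaptivity attains it without tuning. For path-length bounds, \citet{WZZ} showed that the analogous implication fails in general but holds after a change of domain. In all of these results the amount of change is a given quantity.

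\subsection{Adaptive Regret with Switching Costs}
Building on the predictor of \citet{KP}, \citet{DM} obtained strongly adaptive regret with switching costs for experts. \citet{ZJYY} extended this to convex losses, and \citet{JEQZ} allow time-varying movement costs. These costs charge only for consecutive decisions. Section~\ref{sec:motiv} shows that such costs cannot give the optimal rate in games.

\subsection{Convergence of Play in Games}
With exact gradients of smooth losses, optimistic algorithms have regret bounds with a positive term $\sum_t\|\g_t-\g_{t-1}\|^2$ and a negative term $\sum_t\|\w_t-\w_{t-1}\|^2$ \citep{SALS}. \citet{APFS} combined this with the nonnegativity of the sum of regrets to bound the movement, and then used the update rule to deduce approximate equilibrium. \citet{AFPS} showed that in bimatrix games optimistic mirror descent either approaches an equilibrium or has strictly negative regret. In time-varying matrix games, \citet{ZZLZ} bounded the duality gap by combining movement bounds with dynamic regret against piecewise constant comparators; see also \citet{APFS23}. With noise or nonsmooth losses the positive term can be linear in $T$, and this cancellation is lost.

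Results for noisy feedback concern specific dynamics. \citet{DMSV} analyze mirror descent in time-varying games under strict or strong monotonicity. \citet{HACM} treat smooth, unconstrained, variationally stable games, with a parameter that trades adversarial regret against performance in self-play. In smooth monotone games, \citet{ASAI} obtain the last-iterate rate $\Ot(T^{-1/7})$, and \citet{KA} obtain $O(T^{-1/4})$ with a regret bound of $O(T^{3/4})$. Lower bounds under bandit feedback appear in \citet{FMKVP}.

\paragraph{Discussions} The closest arguments to ours are those of \citet{APFS} and \citet{ZZLZ}, and the idea that nonnegative total regret limits movement comes from that line of work. Our new ingredient is a movement bound that holds against every adversary, with no gradient-variation term to cancel. Compared with \citet{KA}, we reach the same exponent for the averaged gap, which is a weaker criterion than the last iterate. In return, the regret is $\Ot(\sqrt{|I|})$ on every interval against any opponent, and we need neither smoothness, monotonicity, nor a common algorithm.

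\section{A Diffusive Adaptive Algorithm}
This section concerns a single learner. Throughout, $T\ge2$ and norms are Euclidean.

\subsection{Motivation}\label{sec:motiv}
We normalize the diameter and the gradient bound to $1$. Other values follow by rescaling.

\begin{ass}\label{ass:1}
The domain $\Omega$ is compact and convex, with diameter at most $1$. There is a filtration $(\F_t)$ such that $\w_t$ and $f_t$ are $\F_t$-measurable and the feedback $\g_t$ is $\F_{t+1}$-measurable. Writing $\E_t=\E[\,\cdot\mid\F_t]$, the vector $\bar\g_t=\E_t\g_t$ is a subgradient of $f_t$ at $\w_t$, and $\E_t\|\g_t\|^2\le1$.
\end{ass}
Any adapted feedback with this second moment qualifies, by taking $f_t=\ip{\bar\g_t}{\cdot}$. We work with the linearized regret
\[
R(I)=\max_{\bu\in\Omega}\sum_{t\in I}\ip{\bar\g_t}{\w_t-\bu}\ \ge\ \Reg(I).
\]

Small interval regret does not imply convergence. Consider the zero-sum game $xy$ on $[-\frac12,\frac12]^2$. Let the players cycle through $(a,a),(a,-a),(-a,-a),(-a,a)$, holding each profile for $m$ rounds, where $a=1/(2\sqrt m)$. The sums of $x_t$, $y_t$ and $x_ty_t$ over a period vanish, so both players have $R(I)\le a\min\{|I|,4m\}\le\sqrt{|I|}$. Yet the gap equals $a$ in every round. With $m=1$ the dynamic regret is linear. With $m=\lceil T^{1/3}\rceil$ it is of order $T^{5/6}$, although the switching cost on every interval is also $O(\sqrt{|I|})$.

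We therefore charge for displacement over long lags as well. For a sequence $\w=(\w_t)$, let
\[
M_t(\w)=\sum_{j\ge0:\ 2^j<t}2^{-j/2}\,\|\w_t-\w_{t-2^j}\|,\qquad M(I)=\sum_{t\in I}M_t(\w).
\]
A random walk with steps of size $\eta$ moves about $\eta\sqrt m$ in $m$ rounds, so it pays only about $\eta$ per lag. Directed motion with the same step size pays much more. We will often use
\begin{equation}\label{eq:geo}
\sum_{j\ge0}2^{-j/2}\le3.42,\qquad\sum_{j\ge0}2^{-j/2}\min\{2^j,\tau\}\le7\sqrt\tau .
\end{equation}

\begin{defit}\label{def:diff}
Let $A\ge1\ge\lambda>0$. An algorithm is \emph{$A$-strongly adaptive} if $\E\Reg(I)\le A\sqrt{|I|}$, and \emph{$(A,\lambda)$-diffusive} if
\[
\E\big[R(I)+\lambda M(I)\big]\le A\sqrt{|I|},
\]
in each case for every interval $I\subseteq[T]$ and every environment satisfying Assumption~\ref{ass:1}.
\end{defit}
A diffusive algorithm is strongly adaptive. It may move a great deal, but only if it earns negative regret in proportion.

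\subsection{Damped Potential Cascade (DPC)}
Set
\[
K=\lceil\log_2T\rceil,\qquad\Lambda=\ln(1+2T),\qquad\lambda_T=\frac1{10K},\qquad b_j=2^{j/2},\qquad\mu_j=\frac{20\Lambda}{b_j}.
\]
We write $\Pi$ for Euclidean projection, and we interpret $\bv/\|\bv\|$ as $0$ when $\bv=0$.

The building block is Algorithm~\ref{alg:1}. Its level $j$ keeps a sum $\s_t^j$ of truncated negative gradients. This sum shrinks by $\mu_j$ per round, and its norm is capped at $\Lambda b_j$. The top level $k$ learns on intervals of length $2^k$, and the lower levels act as dampers. If a slow level moves in one direction for $2^j$ rounds, the gradients had a trend over those rounds. Level $j$ profits from the trend, and its profit pays for the movement.

\begin{algorithm}[t]
\caption{Damped potential learner}\label{alg:1}
\begin{algorithmic}[1]
\STATE {\bf Input:} a scale $k\in\{0,\dots,K\}$ and a compact convex set $\mathcal K\ni0$ of diameter at most $1$
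\STATE Set $\s_1^j=0$ for $j=0,\dots,k$
\FOR{$t=1,\dots,T$}
\STATE Set $\y_t^j=\frac1T\big(e^{\|\s_t^j\|/b_j}-1\big)\,\s_t^j/\|\s_t^j\|$ for each $j$, and $\y_t=\sum_{j=0}^k\y_t^j$
\STATE Output $\x_t=\Pi_{\mathcal K}(\y_t)$, receive $\g_t$, and set $\z_t=\g_t+(\y_t-\x_t)/\|\y_t-\x_t\|$
\FOR{$j=0,\dots,k$}
\STATE Set $\h_t^j=\z_t\mathbf 1\{\|\z_t\|\le b_j\}$ and $\bv=\s_t^j-\h_t^j$
\STATE Set $\s_{t+1}^j=\min\{\Lambda b_j,(\|\bv\|-\mu_j)_+\}\,\bv/\|\bv\|$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:2} runs one copy for each scale and merges the copies from the slowest to the fastest. The mixing weights come from one-dimensional copies of Algorithm~\ref{alg:1}, whose losses include the movement cost. The cascade of two-way combiners and the use of a potential with a tiny initial slope follow \citet{KP}, \citet{DM} and \citet{ZJYY}. The surrogate gradient $\z_t$ follows \citet{CO}. What we add are the dampers, which control all lags at once, and the truncation at each level, which handles unbounded noise.

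\begin{algorithm}[t]
\caption{Damped Potential Cascade (DPC)}\label{alg:2}
\begin{algorithmic}[1]
\STATE {\bf Input:} the domain $\Omega$, translated so that $0\in\Omega$
\STATE For $k=0,\dots,K$, start two copies of Algorithm~\ref{alg:1} with scale $k$: $\mathcal A_k$ on $\Omega$ and $\mathcal P_k$ on $[0,1]$
\FOR{$t=1,\dots,T$}
\STATE Obtain $\ba_t^k$ from $\mathcal A_k$ and $p_t^k$ from $\mathcal P_k$, for all $k$
\STATE Set $\bv_t^{K+1}=0$, and $\bv_t^k=(1-p_t^k)\bv_t^{k+1}+p_t^k\ba_t^k$ for $k=K,\dots,0$
\STATE Play $\w_t=\bv_t^0$, receive $\g_t$, and pass $\g_t$ to every $\mathcal A_k$
\STATE Pass $r_t^k=\frac12\big(\ip{\g_t}{\ba_t^k-\bv_t^{k+1}}+\lambda_TM_t(\ba^k)-\lambda_TM_t(\bv^{k+1})\big)$ to $\mathcal P_k$, for all $k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantees}
Algorithm~\ref{alg:1} loses little to the origin on any interval, and it competes with every point on intervals of its own scale. Both statements include the movement cost.

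\begin{lemma}\label{lem:base}
Under Assumption~\ref{ass:1}, the outputs $\x_t$ of Algorithm~\ref{alg:1} with scale $k$ satisfy, for every interval $I\subseteq[T]$,
\begin{align}
\E\Big[\sum_{t\in I}\ip{\bar\g_t}{\x_t}+\lambda_TM(I)\Big]&\le180\Lambda b_k+\frac{4\sqrt{|I|}}K,\label{eq:a}\\
\E\big[R(I)+\lambda_TM(I)\big]&\le212\Lambda b_k\qquad\text{if }|I|\le2^k.\label{eq:b}
\end{align}
\end{lemma}

\begin{thm}\label{thm:alg}
DPC is $(2200\Lambda,\lambda_T)$-diffusive. In particular, $A=O(\log T)$ and $1/\lambda=O(\log T)$ are achievable on every domain.
\end{thm}
Each round takes one stochastic subgradient, $O(\log T)$ projections, and $O(d\log^2T)$ further operations in dimension $d$. Evaluating $M_t$ requires storing past iterates. We have not optimized the constants.

\section{From Adaptive to Dynamic in Games}
We first state the conversion. We then apply it to fixed and drifting games, and finally show that the resulting rates are optimal.

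\subsection{Adaptive-to-Dynamic Conversion}
\begin{ass}\label{ass:2}
There are $N$ players with domains $\Omega_1,\dots,\Omega_N$. The losses $\ell_t^i$ are fixed in advance, $\ell_t^i$ is convex in $\w^i$, and $|\ell_t^i(\w)-\ell_t^i(\bu)|\le\sum_j\|\w^j-\bu^j\|$. Assumption~\ref{ass:1} holds for each player $i$, with $f_t=\ell_t^i(\cdot,\w_t^{-i})$ and a common filtration.
\end{ass}
This assumption is in force for the whole section. Superscripts on $R$, $M$ and the regrets indicate the player. The variation of the \emph{game} is
\[
V(I)=\sum_{t:\ t-1,\,t\in I}\ \max_i\|\ell_t^i-\ell_{t-1}^i\|_\infty,\qquad V_T=V([T]).
\]
It does not involve the players' decisions, and it vanishes for a fixed game.

\begin{thm}\label{thm:conv}
Suppose player $i$ is $A$-strongly adaptive and the other players are $(A,\lambda)$-diffusive. For every interval $I$ of length $\tau$ and every integer $m\in[\tau]$,
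\[
\E\DReg^i(I)\le\frac{2A\tau}{\sqrt m}+mV(I)+\frac{2\sqrt m}{\lambda}\sum_{j\ne i}\big(A\sqrt\tau-\E R^j(I)\big),
\]
and every term of the last sum is nonnegative.
\end{thm}
The theorem holds in every convex game. For a fixed game, it says that a player can stay far from its best response only if some opponent has very negative regret.

\subsection{Fixed Games}
The following condition prevents all players from having negative regret at once.

\begin{defit}
A game satisfies the \emph{Minty condition} with weights $\omega_1,\dots,\omega_N\ge0$, not all zero, if there is a profile $\bu$ such that
\[
\sum_i\omega_i\ip{\g^i}{\w^i-\bu^i}\ge0
\]
for all profiles $\w$ and all subgradients $\g^i$ of $\ell^i(\cdot,\w^{-i})$ at $\w^i$. It satisfies the condition \emph{in value} if, for some $\bu$ and all $\w$, we have $\sum_i\omega_i\big(\ell^i(\w)-\ell^i(\bu^i,\w^{-i})\big)\ge0$. For positive weights, let $\kappa=\sum_i\omega_i/\min_i\omega_i$.
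\end{defit}
By convexity, the condition in value implies the Minty condition. Monotone games satisfy the Minty condition with unit weights, with $\bu$ any equilibrium. Convex-concave zero-sum games satisfy it in value, with $\kappa=2$ and $\bu$ a saddle point. Harmonic games \citep{LMPPP} satisfy it in value with equality, for suitable positive weights.

\begin{cor}\label{cor:fixed}
Consider a fixed game that satisfies the Minty condition with positive weights. If all players are $(A,\lambda)$-diffusive, then for every player $i$ and every interval $I$,
\[
\E\DReg^i(I)\le\frac{5\kappa A}\lambda\,|I|^{3/4}.
\]
\end{cor}
By (\ref{eq:gap}) and Theorem~\ref{thm:alg}, a profile drawn uniformly from any window of $\tau$ rounds of DPC has expected Nash gap $O(N\kappa\,\tau^{-1/4}\log^2T)$. The same holds if any of the players replace DPC by other algorithms with the same guarantee.

In zero-sum games, a diffusive player approaches minimax play even if the opponent's movement is unrestricted.

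\begin{cor}\label{cor:one}
Consider a fixed zero-sum game $\ell^1=-\ell^2=F$ with value $F^*$. If player $1$ is $(A,\lambda)$-diffusive and player $2$ is $A$-strongly adaptive, then for every interval $I$,
\[
\E\sum_{t\in I}\Big(\max_{\y}F(\w_t^1,\y)-F^*\Big)\le\frac{9A}\lambda\,|I|^{3/4}.
\]
\end{cor}

For two players, the Minty condition is exactly the condition under which convergence is forced.

\begin{thm}\label{thm:dich}
Consider a fixed two-player game in which each $\ell^i$ has a gradient $\nabla_i\ell^i(\w)$ in $\w^i$ that is continuous in $\w$ and has norm at most $1$. There is a constant $C$, depending only on the game, with the following properties.
\begin{enumerate}
\item If the Minty condition holds for some weights, one of which may be zero, then every pair of $(A,\lambda)$-diffusive players has $\E\DReg^i(I)\le CA|I|^{3/4}/\lambda$ for all $i$ and $I$.
\item Otherwise, for all $T\ge C$ there is a pair of $(C\Lambda,\lambda_T)$-diffusive algorithms whose total dynamic regret is at least $T/C$, even with exact gradients.
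\end{enumerate}
\end{thm}
The second part holds for any number of players. Its proof uses a minimax duality between Minty points and distributions with strictly negative regret, as in \citet{AFSZ}.

\subsection{Drifting Games}
When the game itself changes, we obtain a bound over all partitions of time, in the same form as that of \citet{ZYJZ}.

\begin{cor}\label{cor:drift}
Suppose the game of each round satisfies the Minty condition in value, with positive weights such that $\sum_i\omega_i/\min_i\omega_i\le\kappa$. If all players are $(A,\lambda)$-diffusive, then for every $i$,
\[
\E\DReg^i([T])\le\frac{8\kappa}\lambda\min_{I_1,\dots,I_k}\sum_{l=1}^k|I_l|^{1/4}\Big(A\sqrt{|I_l|}+|I_l|\,V(I_l)\Big),
\]
where the minimum is over all partitions of $[T]$ into intervals. Moreover,
\[
\E\DReg^i([T])=O\Big(\frac{\kappa A}\lambda\big(T^{3/4}+T^{5/6}V_T^{1/6}\big)\Big).
\]
\end{cor}
The expression in parentheses in the first bound is, up to constants, the bound for a single learner. The presence of other learners thus costs a factor $\Ot(|I_l|^{1/4})$ on each interval. No player needs to know $V_T$.

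\subsection{Lower Bounds}
The extra factor cannot be removed by designing better strongly adaptive algorithms. For two-player zero-sum games, let $\Gamma=\E[\DReg^1([T])+\DReg^2([T])]$. We call a game bilinear if its loss is affine in each player's decision.

\begin{thm}\label{thm:lower}
There is a universal constant $c>0$ such that the following hold.
\begin{enumerate}
\item Let $A\ge1$, $V\ge0$ and $T\ge(128A)^2\max\{1,V\}$. There are domains such that, for every pair of $A$-strongly adaptive algorithms, some sequence of bilinear zero-sum games with $V_T\le V$ and some feedback satisfying Assumption~\ref{ass:2} give
\[
\Gamma\ge cA^{-5/3}\big(T^{3/4}+T^{5/6}V^{1/6}\big).
\]
\item Let $0\le V<T$. For arbitrary algorithms, even with a central controller that sees all feedback, the same statement holds with
\[
\Gamma\ge c\big(T^{3/5}+T^{5/7}V^{2/7}\big).
\]
If $V$ is known, two players that do not communicate attain this rate up to a factor $O(\log^2T)$ on all sequences of convex-concave zero-sum games with $V_T\le V$.
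\end{enumerate}
\end{thm}
The hard instances have dimension polynomial in $T$. Their noise has a bounded second moment, but it is not bounded by a constant.

\section{Analysis}
This section proves the theorems and corollaries. The three lemmas are proved in the appendix.

\subsection{Proof of Theorem~\ref{thm:alg}}
By (\ref{eq:geo}), $|r_t^k|\le(\|\g_t\|+1)/2$. Hence $\E_t(r_t^k)^2\le1$, and Lemma~\ref{lem:base} applies to every $\mathcal P_k$ as well as to every $\mathcal A_k$.

For a sequence $\x$, put $c_t(\x)=\ip{\bar\g_t}{\x_t}+\lambda_TM_t(\x)$. Then $\bar r_t^k:=\E_tr_t^k=\frac12\big(c_t(\ba^k)-c_t(\bv^{k+1})\big)$. For $s<t$,
\[
\bv_t^k-\bv_s^k=(1-p_t^k)(\bv_t^{k+1}-\bv_s^{k+1})+p_t^k(\ba_t^k-\ba_s^k)+(p_t^k-p_s^k)(\ba_s^k-\bv_s^{k+1}).
\]
Since the diameter is at most $1$, this gives $M_t(\bv^k)\le(1-p_t^k)M_t(\bv^{k+1})+p_t^kM_t(\ba^k)+M_t(p^k)$. Therefore
\begin{align}
c_t(\bv^k)&\le c_t(\bv^{k+1})+2\big(p_t^k\bar r_t^k+\lambda_TM_t(p^k)\big)\label{eq:c1}\\
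&=c_t(\ba^k)+2\big((p_t^k-1)\bar r_t^k+\lambda_TM_t(p^k)\big).\label{eq:c2}
\end{align}

Fix $I$, and let $k\le K$ be the least integer with $2^k\ge|I|$. Apply (\ref{eq:c1}) at scales $0,\dots,k-1$ and (\ref{eq:c2}) at scale $k$. For the decisions $\w=\bv^0$, we obtain
\[
\begin{split}
R(I)+\lambda_TM(I)\le{}&2\sum_{j<k}\sum_{t\in I}\big(p_t^j\bar r_t^j+\lambda_TM_t(p^j)\big)+2\sum_{t\in I}\big((p_t^k-1)\bar r_t^k+\lambda_TM_t(p^k)\big)\\
&+\Big(\sum_{t\in I}c_t(\ba^k)-\min_{\bu\in\Omega}\sum_{t\in I}\ip{\bar\g_t}{\bu}\Big).
\end{split}
\]
We bound the expectation of the first term by (\ref{eq:a}), and those of the other two by (\ref{eq:b}). Since $\sum_{j<k}b_j\le2.42b_k$ and $b_k\le\sqrt{2|I|}$,
\[
\E\big[R(I)+\lambda_TM(I)\big]\le(872+424+212)\Lambda b_k+8\sqrt{|I|}\le2200\Lambda\sqrt{|I|}.
\]

\subsection{Proof of Theorem~\ref{thm:conv}}
Split $I$ into at most $2\tau/m$ consecutive blocks of length at most $m$, and fix one block $J$. Let $f_t=\ell_t^i(\cdot,\w_t^{-i})$, and let $\bu_t$ minimize $f_t$. The best fixed point on $J$ is at least as good as a random choice among the points $\bu_s$, $s\in J$. Hence
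\[
\begin{split}
\DReg^i(J)-\Reg^i(J)&\le\frac1{|J|}\sum_{s,t\in J}\big(f_t(\bu_s)-f_t(\bu_t)\big)=\frac1{|J|}\sum_{s,t\in J}\big(f_t(\bu_s)-f_s(\bu_s)\big)\\
&\le|J|\,V(J)+\sum_{j\ne i}\frac1{|J|}\sum_{s,t\in J}\|\w_t^j-\w_s^j\|.
\end{split}
\]

Fix a lag $h<|J|$ with binary expansion $h=\sum_{l\in B}2^l$. A displacement over $h$ rounds is a sum of displacements over $2^l$ rounds, one for each $l\in B$. So
\[
\sum_{t:\ t-h,\,t\in J}\|\w_t^j-\w_{t-h}^j\|\le\sum_{l\in B}\ \sum_{t:\ t-2^l,\,t\in J}\|\w_t^j-\w_{t-2^l}^j\|\le\sqrt m\,M^j(J),
\]
where the last step uses $2^l\le m$. There are fewer than $|J|$ lags, and each pair $\{s,t\}$ is counted twice. Thus
\[
\DReg^i(J)\le\Reg^i(J)+mV(J)+2\sqrt m\sum_{j\ne i}M^j(J).
\]
Now sum over the blocks and take expectations. We have $\E\Reg^i(J)\le A\sqrt m$, and Definition~\ref{def:diff} gives $0\le\lambda\,\E M^j(I)\le A\sqrt\tau-\E R^j(I)$. The theorem follows.

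For later use, write $S^j=A\sqrt\tau-\E R^j(I)$. The choice $m=\lceil\sqrt\tau\rceil$ gives
\begin{equation}\label{eq:conv}
\E\DReg^i(I)\le2A\tau^{3/4}+2\sqrt\tau\,V(I)+\frac{3\tau^{1/4}}\lambda\sum_{j\ne i}S^j.
\end{equation}

\subsection{Proof of Corollary~\ref{cor:fixed}}
Using the Minty point as the comparator shows that $\sum_j\omega_jR^j(I)\ge0$. Every $S^j$ is nonnegative, so
\[
\sum_jS^j\le\frac{\sum_j\omega_jS^j}{\min_j\omega_j}\le\kappa A\sqrt\tau .
\]
Substitute this into (\ref{eq:conv}), with $V(I)=0$.

\subsection{Proof of Corollary~\ref{cor:one}}
Let $(\x^*,\y^*)$ be a saddle point. Then
\[
\Reg^1(I)+\Reg^2(I)\ge\sum_{t\in I}\big(F(\w_t^1,\y^*)-F(\x^*,\w_t^2)\big)\ge0.
\]
Hence $\E R^1(I)\ge-A\sqrt\tau$, and (\ref{eq:conv}) gives $\E\DReg^2(I)\le8A\tau^{3/4}/\lambda$. Since $F(\x^*,\w_t^2)\le F^*$,
\[
\sum_{t\in I}\Big(\max_\y F(\w_t^1,\y)-F^*\Big)=\DReg^2(I)+\sum_{t\in I}\big(F(\w_t)-F^*\big)\le\DReg^2(I)+\Reg^1(I).
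\]
Taking expectations completes the proof.

\subsection{Proof of Theorem~\ref{thm:dich}}
\paragraph{First part.} If both weights are positive, apply Corollary~\ref{cor:fixed}. Otherwise, say $\omega_2=0$. Then $\ip{\nabla_1\ell^1(\w)}{\w^1-\bu^1}\ge0$ for all $\w$. So $\ell^1(\cdot,\w^2)$ is nondecreasing along every segment that starts at $\bu^1$, and $\bu^1$ is a best response to every $\w^2$. Hence $\E\DReg^1(I)=\E\Reg^1(I)\le A\sqrt\tau$. Also $R^1(I)\ge0$, so (\ref{eq:conv}) gives $\E\DReg^2(I)\le5A\tau^{3/4}/\lambda$.

\paragraph{Second part.} We will exhibit one bad trajectory. The next lemma turns it into a pair of algorithms.

\begin{lemma}\label{lem:script}
Suppose deterministic decisions $\w_t^\circ$ and gradients $\g_t^\circ$, with $\|\g_t^\circ\|\le1$, satisfy $R(I)+M(I)\le A_0\sqrt{|I|}$ for all $I$. Then some $(A_0+2200\Lambda+9,\lambda_T)$-diffusive algorithm plays $(\w_t^\circ)$ when it receives $(\g_t^\circ)$.
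\end{lemma}

For a distribution $\nu$ on profiles, let $\rho_i(\nu)=\max_{\bu^i}\int\ip{\nabla_i\ell^i(\w)}{\w^i-\bu^i}\,d\nu(\w)$. Let $\Theta$ be the set of pairs $(\omega,\bv)$ with $\omega$ in the probability simplex and $\bv^i\in\omega_i\Omega_i$ for each $i$. This set is compact and convex. The function
\[
H(\nu;\omega,\bv)=\int\sum_i\ip{\nabla_i\ell^i(\w)}{\omega_i\w^i-\bv^i}\,d\nu(\w)
\]
is continuous and affine in each of $\nu$ and $(\omega,\bv)$, where distributions carry the weak topology. Since the Minty condition fails, $\min_\nu H<0$ at every point of $\Theta$. By compactness and the minimax theorem, some $\nu$ has $\max_i\rho_i(\nu)=\max_\Theta H<0$.

The game has a profile with gap $\gamma>0$. Otherwise each loss would be constant in the player's own decision, and the Minty condition would hold. Uniform distributions on finite lists containing this profile are weakly dense, and each $\rho_i$ is weakly continuous. So there is such a list, of some length $P$, whose uniform distribution has $\rho_i\le-\delta$ for all $i$, with $0<\delta\le1$.

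Let the players cycle through the list, holding each profile for $m=\lceil49/\delta^2\rceil$ rounds. An interval $I$ of length $\tau$ consists of full periods and at most $\min\{\tau,Pm\}\le\sqrt{Pm\tau}$ further rounds. Thus
\[
R^i(I)\le-\delta\tau+2\sqrt{Pm\tau}.
\]
The interval meets at most $\tau/m+2$ constant stretches, each in at most $\min\{m,\tau\}$ rounds. A displacement at lag $2^j$ can be nonzero only in the first $2^j$ rounds of a stretch. By (\ref{eq:geo}),
\[
M^i(I)\le7(\tau/m+2)\sqrt{\min\{m,\tau\}}\le\delta\tau+14\sqrt\tau .
\]
Hence Lemma~\ref{lem:script} applies to each player, with $A_0=14+2\sqrt{Pm}$. Under exact gradients the resulting algorithms follow the cycle, and their total dynamic regret is at least $\gamma m\lfloor T/(Pm)\rfloor$.

\subsection{Proof of Corollary~\ref{cor:drift}}
Fix an interval $I$ of length $\tau$, and take $\omega$ and $\bu$ from the game of its first round. Every loss on $I$ is within $V(I)$ of the corresponding loss in that game. Therefore
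\[
\sum_j\omega_jR^j(I)\ge\sum_{t\in I}\sum_j\omega_j\big(\ell_t^j(\w_t)-\ell_t^j(\bu^j,\w_t^{-j})\big)\ge-2\tau V(I)\sum_j\omega_j.
\]
As in the proof of Corollary~\ref{cor:fixed}, this gives $\sum_jS^j\le\kappa(A\sqrt\tau+2\tau V(I))$. By (\ref{eq:conv}),
\begin{equation}\label{eq:drift}
\E\DReg^i(I)\le\frac{8\kappa}\lambda\big(A\tau^{3/4}+\tau^{5/4}V(I)\big).
\end{equation}
Summing over a partition proves the first bound.

If $V_T>T$, the second bound is trivial, since $\DReg^i([T])\le T$. Otherwise, let $\tau=\min\{T,\lceil(T/V_T)^{2/3}\rceil\}$, with $\tau=T$ when $V_T=0$. Use at most $2T/\tau$ intervals of length at most $\tau$. The sum over the partition is then at most
\[
2AT\tau^{-1/4}+\tau^{5/4}V_T=O\big(A(T^{3/4}+T^{5/6}V_T^{1/6})\big).
\]

\subsection{Proof of Theorem~\ref{thm:lower}}
Both lower bounds come from one family of games, in which the players must either explore at a large gap or accept a large static regret.

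\begin{lemma}\label{lem:chain}
Let $L\ge2$ and $n\in[T]$ be integers, and let $Q=\lfloor T/n\rfloor$. There are domains, of dimension polynomial in $T$ and $L$, with the following property. For every randomized central controller, some sequence of bilinear zero-sum games and some feedback satisfy Assumption~\ref{ass:2}, $V_T\le(Q-1)/L$, and
\[
\frac{2\Gamma}{L^{3/2}}+\frac Ln\sum_{q=1}^QP_q\ge\frac Q{16}.
\]
Here $P_q=\E[\Reg^1(J_q)+\Reg^2(J_q)]$ and $J_q=[(q-1)n+1,qn]$.
\end{lemma}
In both choices of $n$ below, we take $n=T$ when $V=0$. Whenever $n=T$, the game is fixed.

\paragraph{First part.} Take $n=\min\{T,\lceil(128AT/V)^{2/3}\rceil\}$ and $L=\lfloor\sqrt n/(64A)\rfloor$. The hypothesis gives $n\ge(128A)^2$, so $L\ge2$ and $L\ge\sqrt n/(128A)$. If $n<T$, then $V_T\le128AT/n^{3/2}\le V$. Strong adaptivity gives $P_q\le2A\sqrt n$, so $\frac Ln\sum_qP_q\le Q/32$. Since $Q\ge T/(2n)$,
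\[
\Gamma\ge\frac{QL^{3/2}}{64}\ge\frac{T\,n^{-1/4}}{128\,(128A)^{3/2}}\ge cA^{-5/3}\big(T^{3/4}+T^{5/6}V^{1/6}\big).
\]

\paragraph{Second part, lower bound.} Take $n=\min\{T,\lceil(T/V)^{5/7}\rceil\}\ge2$ and $L=\lceil n^{2/5}\rceil\ge2$. If $n<T$, then $V_T\le T/n^{7/5}\le V$. Static regret never exceeds dynamic regret, so $\sum_qP_q\le\Gamma$. Also $2/L^{3/2}+L/n\le4n^{-3/5}$. Hence
\[
\Gamma\ge\frac{Qn^{3/5}}{64}\ge\frac{Tn^{-2/5}}{128}\ge c\big(T^{3/5}+T^{5/7}V^{2/7}\big).
\]

\paragraph{Second part, upper bound.} With the same $n$, split $[T]$ into at most $2T/n$ blocks of length at most $n$. In a block $J$, each player runs a fresh copy of DPC on the set $J'$ of the first $\min\{|J|,\lceil n^{4/5}\rceil\}$ rounds. For the rest of $J$, the players repeat their average decisions $\bar\x$ and $\bar\y$ over $J'$.

By (\ref{eq:drift}), the rounds in $J'$ cost $O\big((n^{3/5}+nV(J))\log^2T\big)$. For $t\in J\setminus J'$, write $F_t=\ell_t^1$. Convexity and concavity give
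\[
\begin{split}
\max_\y F_t(\bar\x,\y)-\min_\x F_t(\x,\bar\y)&\le\max_{\x,\y}\frac1{|J'|}\sum_{s\in J'}\big(F_t(\w_s^1,\y)-F_t(\x,\w_s^2)\big)\\
&\le\frac{\Reg^1(J')+\Reg^2(J')}{|J'|}+2V(J).
\end{split}
\]
The expectation of the right side is $O(n^{-2/5}\log T+V(J))$. Summing over rounds and blocks gives $\Gamma=O\big((Tn^{-2/5}+nV)\log^2T\big)$, which is the stated rate.

\section{Conclusions and Future Work}
We have extended the conversion from adaptive to dynamic regret to environments made of other learners. A single inequality, which each player can guarantee against any adversary, forces the play toward equilibrium under the Minty condition. For differentiable two-player games that condition is also necessary. In drifting zero-sum games, the resulting rate is optimal among strongly adaptive methods.

Three questions remain. Our method for the minimax rate $T^{3/5}+T^{5/7}V_T^{2/7}$ uses a known bound on $V_T$, and we do not know whether this can be avoided. Our lower bounds use unbounded noise, so better rates may be possible with bounded noise or exact subgradients. Finally, it would be useful to have a diffusive algorithm whose memory is polylogarithmic in $T$.

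\appendix
\section{Proof of Lemma~\ref{lem:base}}
We first show that the regret bound has a negative term $\Delta$, and then that $\Delta$ pays for the movement.

\paragraph{Notation.} Let $\Phi_j(\s)=\frac{b_j}T\big(e^{\|\s\|/b_j}-1-\|\s\|/b_j\big)$, so that $\y_t^j=\nabla\Phi_j(\s_t^j)$. At a point of norm $r$, the Hessian has radial eigenvalue $e^{r/b_j}/(Tb_j)$ and tangential eigenvalue $(e^{r/b_j}-1)/(Tr)$. Hence
\begin{equation}\label{eq:hess}
0\preceq\nabla^2\Phi_j(\s)\preceq\frac{e^{\|\s\|/b_j}}{Tb_j}\,\mathrm{Id}.
\end{equation}
Since $\|\s_t^j\|\le\Lambda b_j$, we have
\[
0\le\Phi_j(\s_t^j)\le2b_j,\qquad\|\y_t^j\|\le2,\qquad\eta_t^j:=\tfrac1Te^{\|\s_t^j\|/b_j}=\|\y_t^j\|+\tfrac1T\le3.
\]
Define the correction and the overflow by
\[
\bc_t^j=\s_t^j-\h_t^j-\s_{t+1}^j,\qquad\epsilon_t^j=\big(\|\s_t^j-\h_t^j\|-\mu_j-\Lambda b_j\big)_+.
\]
If $\s_{t+1}^j=0$, then $\|\bc_t^j\|\le\mu_j$ and $\epsilon_t^j=0$. Otherwise, $\bc_t^j$ has the direction of $\y_{t+1}^j$ and has norm $\mu_j+\epsilon_t^j$. Moreover, $\epsilon_t^j>0$ implies $\|\y_{t+1}^j\|=2$. So in all cases
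\begin{equation}\label{eq:corr}
\|\bc_t^j\|\le\mu_j+\epsilon_t^j,\qquad\ip{\y_{t+1}^j}{\bc_t^j}=\mu_j\|\y_{t+1}^j\|+2\epsilon_t^j.
\end{equation}

Let $\bar\z_t=\E_t\z_t$. Since $\E_t\|\z_t\|^2\le4$,
\begin{equation}\label{eq:trunc}
\E_t\big[\|\z_t\|\mathbf 1\{\|\z_t\|>b_j\}\big]\le4/b_j.
\end{equation}
For $\bu\in\mathcal K$, the projection property gives $\ip{\bar\z_t-\bar\g_t}{\y_t-\bu}\ge\|\y_t-\x_t\|$. This is at least $\ip{\bar\g_t}{\x_t-\y_t}$, because $\|\bar\g_t\|\le1$. Hence
\begin{equation}\label{eq:surr}
\ip{\bar\g_t}{\x_t-\bu}\le\ip{\bar\z_t}{\y_t-\bu}.
\end{equation}

\paragraph{Step 1: regret.} By convexity, and then by Taylor's theorem with (\ref{eq:hess}) and $\|\h_t^j\|\le b_j$,
\[
\Phi_j(\s_{t+1}^j)+\ip{\y_{t+1}^j}{\bc_t^j}\le\Phi_j(\s_t^j-\h_t^j)\le\Phi_j(\s_t^j)-\ip{\y_t^j}{\h_t^j}+\frac{e\,\eta_t^j}{2b_j}\|\h_t^j\|^2.
\]
Take conditional expectations, and use (\ref{eq:corr}), (\ref{eq:trunc}) and $2e+4\le10$:
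\[
\ip{\bar\z_t}{\y_t^j}\le\E_t\big[\Phi_j(\s_t^j)-\Phi_j(\s_{t+1}^j)-\mu_j\|\y_{t+1}^j\|-2\epsilon_t^j\big]+\frac{10\eta_t^j}{b_j}.
\]
Now sum over $t\in I$. Since $\sum_{t\in I}\|\y_{t+1}^j\|\ge\sum_{t\in I}\|\y_t^j\|-2$ and $10/b_j\le\mu_j/2$,
\[
\E\sum_{t\in I}\Big(\ip{\bar\z_t}{\y_t^j}+\frac{\mu_j}2\|\y_t^j\|+2\epsilon_t^j\Big)\le2b_j+2\mu_j+\frac{10}{b_j}\le52\Lambda b_j.
\]
Define
\[
\Delta=\E\sum_{t\in I}\sum_{j=0}^k\Big(\frac{\mu_j}2\|\y_t^j\|+\epsilon_t^j\Big).
\]
Summing over the levels gives
\begin{equation}\label{eq:main}
\E\sum_{t\in I}\ip{\bar\z_t}{\y_t}+\Delta+\E\sum_{t\in I}\epsilon_t^k\le180\Lambda b_k.
\end{equation}
With (\ref{eq:surr}) at $\bu=0$, we obtain
\begin{equation}\label{eq:ra}
\E\sum_{t\in I}\ip{\bar\g_t}{\x_t}+\Delta\le180\Lambda b_k.
\end{equation}

Suppose now that $|I|\le2^k=b_k^2$. Telescoping and (\ref{eq:corr}) give
\[
\Big\|\sum_{t\in I}\h_t^k\Big\|\le2\Lambda b_k+\mu_k|I|+\sum_{t\in I}\epsilon_t^k\le22\Lambda b_k+\sum_{t\in I}\epsilon_t^k.
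\]
The martingale sum $\sum_{t\in I}(\h_t^k-\E_t\h_t^k)$ has expected norm at most $2\sqrt{|I|}\le2b_k$. By (\ref{eq:trunc}), $\sum_{t\in I}\|\bar\z_t-\E_t\h_t^k\|\le4b_k$. Therefore
\[
\E\Big\|\sum_{t\in I}\bar\z_t\Big\|\le28\Lambda b_k+\E\sum_{t\in I}\epsilon_t^k.
\]
Every $\bu\in\mathcal K$ has $\|\bu\|\le1$, so (\ref{eq:surr}) and (\ref{eq:main}) yield
\begin{equation}\label{eq:rb}
\E R(I)+\Delta\le208\Lambda b_k.
\end{equation}

\paragraph{Step 2: movement at one lag.} Fix $m=2^i$. Let $I_m$ be the set of rounds $t$ such that both $t$ and $t-m$ lie in $I$. We claim that
\begin{equation}\label{eq:lag}
\frac1{\sqrt m}\,\E\sum_{t\in I_m}\|\x_t-\x_{t-m}\|\le10\Delta+\frac7{\sqrt m}.
\end{equation}
Projection is nonexpansive, so $\|\x_t-\x_{t-m}\|\le\sum_j\|\y_t^j-\y_{t-m}^j\|$. Call level $j$ \emph{slow} if $b_j\ge50\Lambda\sqrt m$, and \emph{fast} otherwise.

For a fast level, $1/\sqrt m\le2.5\mu_j$. The triangle inequality then gives
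\begin{equation}\label{eq:fast}
\frac1{\sqrt m}\sum_{t\in I_m}\|\y_t^j-\y_{t-m}^j\|\le5\mu_j\sum_{t\in I}\|\y_t^j\|.
\end{equation}

For a slow level we have $j>i$, so level $i$ is present, and we compare the two levels. Fix $t\in I_m$ and let $r=t-m$. With sums over $q=r,\dots,t-1$,
\[
\s_t^j-\s_r^j=(\s_t^i-\s_r^i)-\sum_q(\h_q^j-\h_q^i)-\sum_q(\bc_q^j-\bc_q^i).
\]
We have $\|\s_t^i-\s_r^i\|\le2\Lambda\sqrt m$ and $m(\mu_i+\mu_j)\le40\Lambda\sqrt m$. So (\ref{eq:corr}) gives $\|\s_t^j-\s_r^j\|\le U+X$, where
\[
U=42\Lambda\sqrt m+\sum_q\|\h_q^j-\h_q^i\|,\qquad X=\sum_q(\epsilon_q^i+\epsilon_q^j).
\]
The segment from $\s_r^j$ to $\s_t^j$ lies in the ball of radius $\Lambda b_j$. By (\ref{eq:hess}), at distance $\rho$ from $\s_r^j$ along this segment, the Hessian has norm at most $\min\{\eta_r^je^{\rho/b_j},3\}/b_j$. Integrating the first bound for $\rho\le U$ and the second for $\rho>U$,
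\[
\|\y_t^j-\y_r^j\|\le\eta_r^j\big(e^{U/b_j}-1\big)+\frac{3X}{b_j}.
\]

The variable $\|\h_q^j-\h_q^i\|=\|\z_q\|\mathbf 1\{b_i<\|\z_q\|\le b_j\}$ lies in $[0,b_j]$. By (\ref{eq:trunc}), its conditional mean is at most $4/\sqrt m$. Using $e^x\le1+2x$ on $[0,1]$ and conditioning round by round,
\[
\E_re^{U/b_j}\le e^{42\Lambda\sqrt m/b_j}\Big(1+\frac8{b_j\sqrt m}\Big)^m\le e^{50\Lambda\sqrt m/b_j}\le1+5\mu_j\sqrt m.
\]
The last step holds because the level is slow. The factor $\eta_r^j$ is $\F_r$-measurable, and each round $q$ occurs in $X$ for at most $m$ values of $t$. Hence
\begin{equation}\label{eq:slow}
\frac1{\sqrt m}\,\E\sum_{t\in I_m}\|\y_t^j-\y_{t-m}^j\|\le5\mu_j\Big(1+\E\sum_{t\in I}\|\y_t^j\|\Big)+\frac{3\sqrt m}{b_j}\,\E\sum_{t\in I}(\epsilon_t^i+\epsilon_t^j).
\end{equation}
Over the slow levels, $\sum_j1/b_j\le3.42/(50\Lambda\sqrt m)$. Thus $\sum_j5\mu_j\le7/\sqrt m$ and $\sum_j3\sqrt m/b_j\le1$. Adding (\ref{eq:fast}) over the fast levels and (\ref{eq:slow}) over the slow levels proves (\ref{eq:lag}).

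\paragraph{Step 3: all lags.} At most $K$ lags occur in $M(I)$. For the lag $m$, at most $\min\{m,|I|\}$ rounds of $I$ lie outside $I_m$, and each has displacement at most $1$. By (\ref{eq:lag}) and (\ref{eq:geo}),
\[
\E M(I)\le10K\Delta+24+7\sqrt{|I|},\qquad\text{so}\qquad\lambda_T\,\E M(I)\le\Delta+\frac{4\sqrt{|I|}}K.
\]
Combining this with (\ref{eq:ra}) gives (\ref{eq:a}), and combining it with (\ref{eq:rb}) gives (\ref{eq:b}).

\section{Proof of Lemma~\ref{lem:script}}
Let $\sigma$ be the first round with $\g_\sigma\ne\g_\sigma^\circ$, or $\sigma=T$ if there is none. The algorithm plays $\w_t^\circ$ for $t\le\sigma$ and then starts DPC. Split $I$ into $I_1=I\cap[1,\sigma]$ and $I_2=I\setminus I_1$, and note that $R(I)\le R(I_1)+R(I_2)$.

The event $\{t\le\sigma\}$ belongs to $\F_t$, and $\g_t\ne\g_t^\circ$ for at most one $t\in I_1$. Hence
\[
\E\sum_{t\in I_1}\|\bar\g_t-\g_t^\circ\|\le\E\sum_{t\in I_1}\|\g_t-\g_t^\circ\|\le\E\max_{t\in I}\|\g_t-\g_t^\circ\|\le2\sqrt{|I|}.
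\]
With the hypothesis, this gives $\E[R(I_1)+\lambda_TM(I_1)]\le(A_0+2)\sqrt{|I|}$.

On $I_2$, apply Theorem~\ref{thm:alg} conditionally on $\F_{\sigma+1}$. The theorem does not count displacements that reach back to round $\sigma$ or earlier. By (\ref{eq:geo}), these add at most $7\sqrt{|I|}$. So $\E[R(I_2)+\lambda_TM(I_2)]\le(2200\Lambda+7)\sqrt{|I|}$.

\section{Proof of Lemma~\ref{lem:chain}}
We use a bilinear chain, as in \citet{OX}, and an oracle that reveals the next link only rarely, as in \citet{ACDFSW}. The point of our construction is that the chance of revealing a link is controlled by the gap of the queried profile.

We build games with diameters at most $2$, Lipschitz constants at most $4$, and second moments at most $16$, for which the left side of the lemma is at least $Q/2$. Dividing decisions by $2$ and losses by $8$ then gives the lemma.

\paragraph{The games.} Let $\alpha=L^{-1/2}$, and let $D$ be a large integer. Coordinates are indexed by $(j,p,c)\in[L]\times[Q]\times[D]$. The domains are
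\[
\Omega_1=\Big\{\x\ge0:\ \sum_{p,c}x_{j,p,c}\le\alpha\text{ for every }j\Big\},\qquad\Omega_2=\{\y:\|\y\|\le1\}.
\]
Both lie in the unit ball. For each \emph{link} $(j,p)$, draw a secret $\pi_{j,p}\in[D]$ uniformly and independently. Write
\[
a_{j,p}=x_{j,p,\pi_{j,p}},\qquad\beta_{j,p}=y_{j,p,\pi_{j,p}},\qquad v_{j,p}=a_{j-1,p}-a_{j,p}\quad(j\ge2).
\]
During $J_q$, player $1$ minimizes and player $2$ maximizes
\[
F_q(\x,\y)=\sum_{p=1}^Q\sum_{j=2}^L\beta_{j,p}\,v_{j,p}-\alpha\,a_{1,q}.
\]
After round $Qn$ the game remains $F_Q$. Those rounds only increase $\Gamma$, so we ignore them. The function $F_q$ is $3$-Lipschitz in $\x$ and $2$-Lipschitz in $\y$. Also $|F_q-F_{q-1}|\le\alpha^2$, so $V_T\le(Q-1)/L$.

The point with $a_{j,q}=\alpha$ for all $j$, and all other coordinates zero, has $F_q=-\alpha^2$ against every $\y$. Hence the gap of any profile in $F_q$ is at least $\|v\|-\alpha a_{1,q}+\alpha^2$. We have $a_{1,q}\le\alpha$, and the Cauchy--Schwarz inequality gives $\|v\|\ge\alpha(a_{1,q}-a_{L,q})$. Therefore
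\begin{equation}\label{eq:gaps}
\Gap\ge a_{k,q}-a_{k+1,q}\quad\text{for all }k<L,\qquad\Gap\ge\alpha^2-\alpha\,a_{L,q}\ge0.
\end{equation}

\paragraph{The feedback.} In each round, the oracle rounds all $a_{j,p}$ and $\beta_{j,p}$ independently and without bias. It sets $\hat a_{j,p}=\alpha$ with probability $a_{j,p}/\alpha$, and $0$ otherwise. Let $\delta=(LQ)^{-1/2}$. If $|\beta_{j,p}|\ge\delta$, it sets $\hat\beta_{j,p}=\beta_{j,p}$. If not, it sets $\hat\beta_{j,p}=\delta\,\mathrm{sign}(\beta_{j,p})$ with probability $|\beta_{j,p}|/\delta$, and $0$ otherwise. Then $\E\|\hat a\|^2\le1$ and $\E\|\hat\beta\|^2\le2$.

Player $1$ receives $\nabla_\x F_q$ evaluated at $\hat\beta$. Its second moment is at most $(2\sqrt2+1)^2\le16$.

Player $2$ receives $-\nabla_\y F_q$ evaluated at $\hat a$, with one change. Let $j^*$ be the largest $j$ with $\hat a_{j,q}\ne0$. If $j^*$ exists and $j^*<L$, the entry at link $(j^*+1,q)$ has magnitude $\alpha$. The oracle multiplies this entry by $L\xi$, where $\xi$ is an independent Bernoulli variable with mean $1/L$. The result is unbiased, and its second moment is at most $4+L\alpha^2=5$.

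\paragraph{An idealized run.} Keep a counter $k_t$ that equals $1$ at the start of each block. In a round $t\in J_q$, call link $(j,p)$ \emph{open} if $p<q$, or if $p=q$ and $j\le k_t$. The idealized oracle is the oracle above, except that it sets $\hat a$ and $\hat\beta$ to zero on links that are not open. The counter increases by one after round $t$ exactly when $k_t<L$, $\hat a_{k_t,q}\ne0$ and $\xi=1$.

The idealized feedback of player $1$ is supported on open links. So is that of player $2$, except that it includes link $(k_t+1,q)$ when the counter increases. Neither the nonzero values nor the increase of the counter depend on the secrets of links that are not open. Let $\mathcal H_t$ consist of the controller's random seed, the past feedback, the counters up to $k_t$, and the secrets of the open links. By induction on $t$, the remaining secrets are independent and uniform given $\mathcal H_t$. The decisions of round $t$ are determined by $\mathcal H_t$. So for every link that is not open,
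\begin{equation}\label{eq:hidden}
\E[a_{j,p}\mid\mathcal H_t]\le\alpha/D,\qquad\E\big[|\beta_{j,p}|\mid\mathcal H_t\big]\le D^{-1/2}.
\end{equation}

Let $\theta_q$ be the probability that the counter reaches $L$ in block $q$, including its last update. Let $\Gamma_q$ be the expected sum of the gaps on $J_q$. Write $a^t$ for the values of $a$ in round $t$. Given $\mathcal H_t$ with $k_t<L$, the counter increases with probability $a^t_{k_t,q}/(\alpha L)=a^t_{k_t,q}/\sqrt L$. Reaching $L$ takes $L-1$ increases. So by (\ref{eq:gaps}) and (\ref{eq:hidden}),
\[
\Gamma_q\ge\sum_{t\in J_q}\E\big[\mathbf 1\{k_t<L\}\,a^t_{k_t,q}\big]-\frac nD\ge\sqrt L\,(L-1)\,\theta_q-\frac nD.
\]
Since the game is bilinear, the sum of the two static regrets on $J_q$ equals $n$ times the gap of the average profile. Again by (\ref{eq:gaps}) and (\ref{eq:hidden}),
\[
P_q\ge\sum_{t\in J_q}\E\big[\alpha^2-\alpha\,a^t_{L,q}\big]\ge\frac nL(1-\theta_q)\Big(1-\frac1D\Big).
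\]
Using $L-1\ge L/2$, the idealized run therefore satisfies
\begin{equation}\label{eq:ideal}
\sum_{q=1}^Q\Big(\frac{2\Gamma_q}{L^{3/2}}+\frac LnP_q\Big)\ge Q\Big(1-\frac{2T}D\Big).
\end{equation}

\paragraph{Back to the real run.} Drive the two runs with the same randomness. They coincide unless, in some round of the idealized run, a link that is not open would have had a nonzero rounding. By (\ref{eq:hidden}) and a union bound, this has probability at most
\[
TLQ\Big(\frac1D+\sqrt{\frac{LQ}D}\Big).
\]
The left side of (\ref{eq:ideal}) is the expectation of a quantity that is always $O(LT)$ in absolute value. Hence, for $D$ a large enough polynomial in $T$ and $L$, it is at least $Q/2$ in the real run. This is an average over the secrets, so it also holds for some fixed choice of them. Since $\Gamma\ge\sum_q\Gamma_q$, the proof is complete.

\end{document}
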